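\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{appxlem}{Lemma}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}

\allowdisplaybreaks

\begin{document}

\title[One test function does not identify the drift]{One test function does not identify the drift of a discretely observed diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 62M05, Secondary: 60J60, 35R30, 62G20}

\keywords{Conditional mean; Drift coefficient; Identifiability; Stochastic differential equation; Transition operator}

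\begin{abstract}
The drift $b$ of an ergodic scalar diffusion with unit dispersion is determined by the transition operator $P_\Delta^b$ at any fixed lag. We ask whether it is already determined by one function $P_\Delta^bf.$ The answer is negative for every lag and every continuous $f$ of at most exponential growth. Any finite number of smooth drifts, with almost mutually singular invariant distributions, can produce exactly the same function $P_\Delta^bf$ on the whole line. For the conditional mean the drifts can be taken bounded and Lipschitz, and the ambiguity persists on an open set of drifts. Procedures that fit the conditional mean can therefore be inconsistent in models where the posterior is consistent.
\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Let $X$ solve the one-dimensional stochastic differential equation
\begin{equation}
\label{sde}
\dd X_t=b(X_t)\dd t+\dd W_t,
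\end{equation}
where $W$ is a Brownian motion and $b$ is such that $X$ is ergodic, with invariant distribution $\mu_b.$ If $X$ is recorded only at the times $0,\Delta,2\Delta,\ldots,$ with $\Delta>0$ fixed, then the data give access to $b$ through the transition operator
\begin{equation*}
P_\Delta^bf(x)=\ex_x[f(X_\Delta)].
\end{equation*}
This operator determines $\mu_b,$ and $\mu_b$ determines $b.$ Following \cite{tang} and \cite{meulen}, \cite{gs} use the operator to put a topology on a class $\widetilde{\mathcal X}(K)$ of ergodic drifts with $|b(x)|\le K(1+|x|).$ The topology is generated by the sets
\begin{equation}
\label{subbase}
U^b_{f,\varepsilon}=\{\widetilde b:\|P_\Delta^{\widetilde b}f-P_\Delta^bf\|_{L_1(\nu)}<\varepsilon\},
\end{equation}
where $\nu$ is a finite measure of full support and $f$ runs through all bounded continuous functions. They show that it separates drifts, and they prove posterior consistency with respect to it.

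The unknown is a single function of $x,$ and each test function $f$ in \eqref{subbase} already supplies a whole function of $x.$ Is one test function enough to separate drifts? In particular, does the conditional mean $x\mapsto\ex_x[X_\Delta]$ determine $b$?

There are good reasons to expect so, at least for strictly increasing $f.$ If $f$ is smooth, then $(P_\Delta^bf-f)/\Delta\to\frac12f''+bf'$ as $\Delta\to0.$ If the lag is exponentially distributed with mean $\Delta,$ then the conditional expectation $g$ satisfies $g-\Delta(\frac12g''+bg')=f,$ which can be solved for $b$ however large $\Delta$ is. A linear drift can be read off from its conditional mean at every lag. The question also has a practical side. Conditional least squares \citep{klimko} and linear martingale estimating functions \citep{bibby} are built on the conditional mean, and \cite{honisch} estimate coefficients by fitting conditional moments at a finite lag.

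The identifiability theory for low-frequency data works with the whole operator. \cite{phillips} observed that different multidimensional linear systems can have the same operator $P_\Delta^b.$ This is known as aliasing, and reversibility rules it out, see \cite{hs}. The spectral methods of \cite{hst} and \cite{ghr} use an eigenfunction, which depends on the unknown coefficients. The later Bayesian results of \cite{ns}, \cite{koskela} and \cite{nickl} use the full likelihood. In analytic terms, our question is an inverse problem with final-time data for the equation $u_t=\frac12u_{xx}+bu_x.$ For problems of this type \cite{isakov} proved uniqueness under monotonicity assumptions, and gave a counterexample for the recovery of a source term. For a zero-order coefficient, \cite{choulli} proved generic local well-posedness, and \cite{cristofol} recently gave an example of non-uniqueness. Such examples do not carry over to the drift, because the usual transformation between potentials and drifts changes both the initial and the final data. The first-order coefficient is treated by a regularised least squares method in \cite{deng}. We know of no earlier example of two ergodic scalar drifts with the same conditional mean.

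We show that one test function is never enough. Given $f,$ $\Delta$ and $N,$ we construct $N$ smooth ergodic drifts for which the functions $P_\Delta^bf$ coincide everywhere, while the invariant distributions are almost mutually singular. The transition operators are different, so this is not aliasing. For a class of test functions that contains $f(x)=x,$ the drifts can be taken bounded and Lipschitz, and hence in $\widetilde{\mathcal X}(K)$ for some $K.$ For the conditional mean, identifiability fails on an open set of drifts.

Section \ref{main} contains the results for general test functions, and Section \ref{main2} those for the conditional mean. Section \ref{discussion} explains the mechanism and the limits of the construction. The theorems are proved in Section \ref{proofs}, using a result on birth-and-death chains from Appendix \ref{appA} and estimates from Appendix \ref{appB}.

\section{Non-identifiability: general test functions}
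\label{main}

We work with the following class of drifts.

\begin{defin}
\label{class}
The class $\mathcal E$ consists of the continuous functions $b:\R\to\R$ such that $\limsup_{|x|\to\infty}b(x)\operatorname{sgn}(x)<0.$
\end{defin}

\begin{rem}
This is the recurrence condition in Definition 1 of \cite{gs}. Thus a bounded $b\in\mathcal E$ belongs to $\widetilde{\mathcal X}(K)$ for $K\ge\|b\|_\infty.$ For every $b\in\mathcal E,$ equation \eqref{sde} has a non-exploding weak solution, unique in law. It is ergodic, and $\mu_b$ has a density proportional to $\exp(2\int_0^xb).$ We say that $f$ has at most exponential growth if $|f(x)|\le Ce^{C|x|}$ for some $C.$ For such $f$ the function $P_t^bf$ is finite, see \eqref{pathwise}. \qed
\end{rem}

\begin{defin}
\label{confounded}
Let $N\ge2$ and $\eta\in(0,1/2).$ Drifts $b_1,\ldots,b_N\in\mathcal E$ are called $(f,\Delta,\eta)$-confounded if
\begin{enumerate}[(a)]
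\item $P_\Delta^{b_1}f(x)=\cdots=P_\Delta^{b_N}f(x)$ for all $x\in\R,$ and
\item there are disjoint intervals $I_1,\ldots,I_N$ with $\mu_{b_k}(I_k)>1-\eta$ for every $k.$
\end{enumerate}
\end{defin}

By (b), confounded drifts are distinct. Our first result covers every test function that occurs in \eqref{subbase}, apart from the constants, which carry no information.

\begin{thm}
\label{thm1}
Let $f$ be continuous, non-constant and of at most exponential growth. For all $\Delta>0,$ $N\ge2$ and $\eta\in(0,1/2)$ there exist $(f,\Delta,\eta)$-confounded drifts $b_1,\ldots,b_N\in\mathcal E\cap\mathcal C^\infty(\R).$
\end{thm}

The drifts constructed for Theorem \ref{thm1} grow exponentially. The next result gives bounded drifts for test functions that are close to linear on the scale $\sqrt\Delta.$

\begin{thm}
\label{thm2}
There is an absolute constant $c_*>0$ with the following property. Let $\Delta>0,$ and let $f\in\mathcal C^2(\R)$ satisfy
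\begin{equation}
\label{fcond}
f'>0,\qquad\sqrt\Delta\,|f''|\le c_*f'.
\end{equation}
Then for all $N\ge2$ and $\eta\in(0,1/2)$ there exist $(f,\Delta,\eta)$-confounded drifts $b_1,\ldots,b_N\in\mathcal E\cap\mathcal C^\infty(\R)$ that are bounded and have bounded first derivatives.
\end{thm}

\begin{rem}
Condition \eqref{fcond} holds for $f(x)=x$ and every $\Delta.$ It also holds for the bounded functions $\tanh(ax)$ and $\arctan(ax)$ if $0<2a\sqrt\Delta\le c_*.$ If only one such function is used in \eqref{subbase}, then for large $K$ the resulting topology on $\widetilde{\mathcal X}(K)$ is not Hausdorff, whatever the measure $\nu.$ \qed
\end{rem}

\section{Non-identifiability: the conditional mean}
\label{main2}

In this section $f(x)=x,$ and we write $\mathfrak m_b(x)=\ex_x[X_\Delta].$ One might hope that the drifts of Theorem \ref{thm2} are exceptional, and that a generic drift is determined by $\mathfrak m_b.$ This is false as well.

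\begin{thm}
\label{thm3}
Let $f(x)=x,$ $\Delta>0,$ $N\ge2$ and $\eta\in(0,1/2).$ The space of bounded continuous functions, with the supremum norm, has a non-empty open subset $\mathcal O\subset\mathcal E$ with the following property. For every $b_1\in\mathcal O$ there are bounded $b_2,\ldots,b_N\in\mathcal E$ such that $b_1,\ldots,b_N$ are $(f,\Delta,\eta)$-confounded.
\end{thm}

In dimension $d,$ \cite{gs} consider a class $\widetilde{\mathcal X}(K_1,K_2)$ of drifts $b=-\nabla V.$ Here $V$ is $\mathcal C^3$ and of polynomial growth, $e^{-2V}$ is integrable, $\|b(x)\|\le K_1(1+\|x\|),$ $|\partial_jb_i|\le K_2,$ and $b(x)\cdot x\le-r_b\|x\|$ for some $r_b>0$ and all large $x.$ They prove that $P_\Delta^b$ determines $b$ within this class.

\begin{cor}
\label{cor}
For all $d\ge1,$ $\Delta>0$ and $N\ge2$ there are $K_1,K_2$ such that $\widetilde{\mathcal X}(K_1,K_2)$ contains $N$ distinct drifts with the same conditional mean vector at lag $\Delta.$
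\end{cor}

\begin{exam}
Take $b_1,\ldots,b_N$ from Theorem \ref{thm2}, let $\Pi$ be the uniform prior on them, and let $b_1$ be the true drift. The assumptions of Theorem 1 in \cite{gs} hold, so the posterior is consistent. Now replace the likelihood by the Gaussian quasi-likelihood with the exact conditional mean,
\begin{equation*}
\exp\Big(-\frac1{2\Delta}\sum_{i=1}^n\big(X_{i\Delta}-\mathfrak m_b(X_{(i-1)\Delta})\big)^2\Big).
\end{equation*}
The resulting quasi-posterior equals $\Pi$ for every sample. Passing to weighted estimating equations does not help. For any bounded measurable weight $a,$ the sums
\begin{equation*}
\sum_{i=1}^na(b,X_{(i-1)\Delta})\big(X_{i\Delta}-\mathfrak m_b(X_{(i-1)\Delta})\big)
\end{equation*}
form a centred martingale under the true law at each of the points $b=b_1,\ldots,b_N.$ \qed
\end{exam}

\section{Discussion}
\label{discussion}

The following heuristic lies behind the proofs. Fix an increasing function $g.$ For each pair $(\lambda,\xi)$ there is exactly one drift with $\frac12g''+bg'=-\lambda(g-\xi).$ For this drift and a long lag one expects
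\begin{equation*}
P_\Delta^bf\approx\mu_b(f)+e^{-\lambda\Delta}\frac{\operatorname{Cov}_{\mu_b}(f,g)}{\operatorname{Var}_{\mu_b}(g)}(g-\xi).
\end{equation*}
Within this family only an intercept and a slope have to be matched. Suppose that $\mu_b(f)$ is dominated by a rarely visited region where $g$ is very large. Then it is so sensitive to $\lambda$ that matching the intercept practically fixes $\lambda.$ The slope then depends on $\xi$ only through $\operatorname{Var}_{\mu_b}(g),$ and this variance can be made almost periodic in $\xi.$ We turn this picture into an exact identity for a birth-and-death chain. We then embed the chain into a diffusion as a row of narrow potential wells, and remove the error by a fixed point argument.

The examples are extreme. The wells lie in an interval that is short compared with $\sqrt\Delta,$ the lag is long compared with the relaxation time of the chain, and $\Delta\|b_k'\|_\infty$ is very large. The drifts are chosen after $f$ and $\Delta,$ so the results do not exclude identifiability on a class with bounds fixed in advance. They show that smoothness and ergodicity alone cannot give it.

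We leave two questions open. The first is whether the drifts in Theorem \ref{thm1} can be taken of linear growth for every $f.$ The second is whether two test functions, for instance $x$ and $x^2,$ determine the drift. That problem is overdetermined, and our method does not apply to it.

\section{Proofs}
\label{proofs}

The process $X_{\Delta t}/\sqrt\Delta$ solves \eqref{sde} with drift $\sqrt\Delta\,b(\sqrt\Delta\,x).$ Replacing $f$ by $f(\sqrt\Delta\,\cdot),$ we therefore assume that $\Delta=1.$

We first describe the discrete model. Fix numbers $y_0<\cdots<y_J$ and $M_1,\ldots,M_{J-1}>0.$ For $w\in\R^{J+1}$ and $1\le j\le J$ put $d_j=y_j-y_{j-1}$ and $D_jw=(w_j-w_{j-1})/d_j.$ For $\zeta$ in $Z=\{\zeta\in\R^{J+1}:\zeta_0>0>\zeta_J\}$ define
\begin{equation}
\label{chainE}
\begin{gathered}
E_0=E_{J+1}=0,\qquad E_1=1,\qquad E_{j+1}=E_je^{\zeta_jM_j}\quad(1\le j<J),\\
m_j=(E_{j+1}-E_j)/\zeta_j\quad(0\le j\le J),
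\end{gathered}
\end{equation}
with $m_j=E_jM_j$ if $\zeta_j=0.$ The numbers $m_j$ are positive and depend smoothly on $\zeta.$ The formula
\begin{equation}
\label{chainQ}
(Q(\zeta)w)_j=\frac{E_{j+1}D_{j+1}w-E_jD_jw}{m_j}
\end{equation}
defines the generator of a birth-and-death chain on $\{0,\ldots,J\}.$ It is reversible with respect to $(m_j),$ and $Q(\zeta)y=\zeta.$

By Lemma \ref{chain} we can fix $J>N,$ $y,$ $M,$ a vector $\varphi$ with $\varphi_0<\cdots<\varphi_J,$ and points $\zeta^1,\ldots,\zeta^N\in Z$ with the following properties. The map
\begin{equation*}
\Psi(\zeta)=(Q(\zeta)-\Id)\big(e^{Q(\zeta)}\varphi-y\big)
\end{equation*}
vanishes at $\zeta^k$ and has an invertible derivative there, and $m_k>(1-\eta)\sum_jm_j$ at $\zeta^k.$ Here we used that $Q(\zeta)-\Id$ is invertible.

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
We treat the theorems together, as case I and case II respectively. Let $r$ be the absolute constant from Lemma \ref{outerII}, and put $c_*=r/4.$ We construct one function $g,$ and then for each $k$ a drift that produces it.

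Fix $k,$ and write $\zeta^*=\zeta^k$ and $\Gamma=\Psi'(\zeta^*)^{-1}.$ On $\R^{J+1}$ we use the maximum norm. Choose $\rho>0$ so small that for $|\zeta-\zeta^*|\le\rho$ we have $m_k>(1-\eta)\sum_jm_j$ and
\begin{equation}
\label{rho}
|\zeta-\Gamma\Psi(\zeta)-\zeta^*|\le\frac\rho2,\qquad
\rho+|(\Id+\Gamma)\Psi(\zeta)|\le\frac{\min(\zeta_0^*,|\zeta_J^*|)}{20}.
\end{equation}
The construction depends on a small $\varepsilon>0.$ Positive constants $c,C$ depend neither on $\varepsilon$ nor on the function $z$ introduced below. The symbol $o(1)$ refers to $\varepsilon\to0$ and is uniform in $z.$ All smallness requirements are imposed for the $N$ values of $k$ at once, so that $g$ will not depend on $k.$

\smallskip
\emph{Step 1: the target function.}
Take a compact interval of length $\varepsilon$ on which $f$ is not constant. Let $S=[a_0,a_J]$ be a subinterval whose endpoints are a minimiser and a maximiser of $f$ on that interval, in either order. There is a function $F=\alpha f+\beta,$ $\alpha\ne0,$ with $F(a_0)=\varphi_0,$ $F(a_J)=\varphi_J$ and $\varphi_0\le F\le\varphi_J$ on $S.$ Since $P_1^b1=1,$ it suffices to work with $F.$ Choose $a_0<a_1<\cdots<a_J$ with $F(a_j)=\varphi_j.$ For a small $\ell>0,$ the wells are the intervals $I_j=[a_j-\ell,a_j+\ell]\cap S.$ We write $B_j$ for the gap between $I_{j-1}$ and $I_j.$

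Let $\Lambda\ge1/\varepsilon,$ and put $M_0=M_J=\Lambda.$ On $[a_J,\infty)$ define $g$ by
\begin{equation}
\label{gouter}
g(x)=
\begin{cases}
y_J+\Lambda^{-1}(1-e^{-(x-a_J)})&\text{in case I},\\
\ex_x^{-r}[F(X_{1\wedge\tau})]+(y_J-\varphi_J)e^{-(x-a_J)}&\text{in case II}.
\end{cases}
\end{equation}
Here $\ex^{-r}$ refers to the constant drift $-r,$ and $\tau$ is the hitting time of $a_J.$ On $(-\infty,a_0]$ use the mirror image of this definition. That is, $g(x)=y_0-\Lambda^{-1}(1-e^{x-a_0})$ in case I, while case II uses the drift $r,$ the hitting time of $a_0$ and the term $(y_0-\varphi_0)e^{x-a_0}.$ These functions extend smoothly across the endpoints of $S$ and have positive derivatives on the two half-lines; for case II see Lemma \ref{outerII}.

For all small $\ell$ we can complete $g$ to a smooth function on $\R$ with $g'>0,$
\begin{equation}
\label{ginner}
g(a_j)=y_j,\qquad\int_{I_j}\frac2{g'}=M_j,\qquad\int_{B_j}\frac2{g'}\le C\varepsilon^2,
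\end{equation}
and with $\sup_Sg'$ bounded independently of $\ell.$ To do so, start with $g'=d_j/(a_j-a_{j-1})$ on $B_j$ and interpolate smoothly across the wells. Then lower $g'$ inside each well until the second condition holds. Finally, change $g'$ inside the gaps by a factor close to one, so that the first condition holds.

\smallskip
\emph{Step 2: a family of drifts.}
For $z\in\mathcal C(\R)$ put
\begin{equation*}
b_z=\frac{z-\frac12g''}{g'},\qquad Lw=\frac12w''+b_zw',
\end{equation*}
so that $Lg=z.$ Fix $x_*\in B_1,$ and set
\begin{equation}
\label{scalespeed}
E(x)=\exp\int_{x_*}^x\frac{2z}{g'},\qquad\dd s=\frac{g'}E\,\dd x,\qquad\dd m=\frac{2E}{g'}\,\dd x.
\end{equation}
Then $L=\frac{\dd}{\dd m}\frac{\dd}{\dd s},$ so $s$ and $m$ are scale and speed measures for $b_z.$ Moreover, $\dd E=z\,\dd m.$

Write $[z]=(z(a_0),\ldots,z(a_J)).$ Let $\mathcal K$ be the set of $z\in\mathcal C(\R)$ such that
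\begin{enumerate}
\item[(K1)] $|[z]-\zeta^*|\le\rho;$
\item[(K2)] $|z-z(a_j)|\le\varepsilon$ on each $I_j;$
\item[(K3)] $|z|\le1/\varepsilon$ on each $B_j;$
\item[(K4)] in case I, $|z-\zeta_0^*|\le\zeta_0^*/10$ to the left of $S$ and $|z-\zeta_J^*|\le|\zeta_J^*|/10$ to the right of $S;$ in case II, $|b_z-r|\le r/2$ to the left of $S$ and $|b_z+r|\le r/2$ to the right of $S.$
\end{enumerate}
This set is convex, and closed under locally uniform convergence. It is not empty. Indeed, take $z=\zeta_j^*$ on $I_j$ and interpolate linearly on the gaps. In case I, extend $z$ by constants. In case II, take $z=\frac12g''-rg'+\kappa e^{-(x-a_J)}$ to the right of $S,$ and proceed similarly to the left. Continuity fixes a bounded $\kappa,$ and (K4) holds because $g'\ge c\varepsilon^{-1}e^{-(x-a_J)};$ both facts are in Lemma \ref{outerII}.

There is a fixed $r_0>0$ such that $|f(x)|\le Ce^{r_0|x|/2}$ and such that, outside $S,$ every $b_z$ with $z\in\mathcal K$ points towards $S$ and has modulus at least $r_0.$ In case II we take $r_0=r/2.$ In case I we use that $|b_z|\ge c\Lambda-\frac12$ outside $S.$ In particular $b_z\in\mathcal E.$

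We now choose $\Lambda$ so large, and then $\ell$ so small, that for all $z\in\mathcal K$ and all $j$
\begin{equation}
\label{choice}
\int_{\R\setminus S}(1+F^2)\,\dd m\le\varepsilon,\qquad
s(I_j)+\int_{I_j}g'+\sup_{I_j}|F-\varphi_j|\le\varepsilon^2.
\end{equation}
The first requirement can be met because $z\ge c$ on $I_0$ and $z\le-c$ on $I_J.$ Thus the density of $m$ is at most $C\Lambda e^{-c\Lambda}$ at the endpoints of $S,$ and it decays at least at the exponential rate $2r_0$ beyond them. The second can be met because $E\ge e^{-C\Lambda}$ on $S,$ and $g'$ is bounded there independently of $\ell.$

Evaluate the quantities \eqref{chainE} at $\zeta=[z].$ By \eqref{ginner}, (K2) and (K3), we have $E=E_j(1+O(\varepsilon))$ on $B_j.$ It follows that
\begin{equation}
\label{limits}
s(B_j)=d_j/E_j+o(1),\qquad m(B_j)=o(1),\qquad m(I_j)=m_j+o(1).
\end{equation}
For the last relation, substitute $v=\int2/g'$ in an interior well, which gives $m(I_j)=(1+O(\varepsilon))\int_0^{M_j}E_je^{\zeta_jv}\dd v.$ In the two end wells, use $\dd m=\dd E/z.$

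\smallskip
\emph{Step 3: a fixed point.}
For $z\in\mathcal K$ let $u(t,x)=P_t^{b_z}F(x),$ and define
\begin{equation*}
\Phi(z)=u_t(1,\cdot)-u(1,\cdot)+g.
\end{equation*}
Since $u_t=Lu$ and $Lg=z,$ we have
\begin{equation}
\label{key}
\Phi(z)-z=(L-1)(u(1,\cdot)-g).
\end{equation}
Choose continuous functions $\chi_j\ge0$ with $\sum_j\chi_j\le1$ and $\chi_j=1$ on $I_j.$ We require that they vanish at distance more than one from $S,$ that only $\chi_0$ is non-zero to the left of $S,$ and that only $\chi_J$ is non-zero to the right of $S.$ We correct $\Phi$ by a Newton step in the coordinates $[z]$:
\begin{equation*}
\mathcal N(z)=\Phi(z)-\sum_{j=0}^J\big((\Id+\Gamma)[\Phi(z)-z]\big)_j\,\chi_j.
\end{equation*}
Then $[\mathcal N(z)]=[z]-\Gamma[\Phi(z)-z].$ At a fixed point of $\mathcal N$ we thus have $[\Phi(z)-z]=0,$ and hence $\Phi(z)=z.$

We check that $\mathcal N$ maps $\mathcal K$ into itself when $\varepsilon$ is small. By Lemma \ref{inner}, $[\Phi(z)-z]=\Psi([z])+o(1).$ Together with \eqref{rho} this gives (K1) for $\mathcal N(z),$ with the bound $\rho/2+o(1).$ The same lemma gives (K2) with the bound $C\varepsilon^2,$ and (K3) with the bound $C.$ In case I, Lemma \ref{outerI} and \eqref{rho} show that to the right of $S$
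\begin{equation*}
|\mathcal N(z)-\zeta_J^*|\le\rho+|(\Id+\Gamma)\Psi([z])|+o(1)\le|\zeta_J^*|/20+o(1).
\end{equation*}
In case II we have $\chi_J/g'=O(\varepsilon)$ to the right of $S,$ so Lemma \ref{outerII} gives $|b_{\mathcal N(z)}+r|\le2r/5+o(1)$ there. The left half-line is treated in the same way, and (K4) follows.

Fix such a small $\varepsilon.$ By Lemma \ref{compact}, $\mathcal N$ is continuous and has relatively compact range in the topology of locally uniform convergence. The Schauder--Tychonoff theorem yields $z\in\mathcal K$ with $\mathcal N(z)=z.$ Put $b_k=b_z.$

\smallskip
\emph{Step 4: conclusion.}
By \eqref{key}, the function $w=u(1,\cdot)-g$ satisfies $Lw=w.$ It has at most exponential growth, so It\^o's formula and \eqref{pathwise} give $P_t^{b_k}w=e^tw.$ But $w\in L_2(m),$ and $P_t^{b_k}$ is a contraction on this space. Hence $w=0,$ that is,
\begin{equation*}
P_1^{b_k}F=g.
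\end{equation*}
The right-hand side does not depend on $k.$ Since $\mu_{b_k}=m/m(\R),$ relations \eqref{choice} and \eqref{limits} and the choice of $\rho$ give $\mu_{b_k}(I_k)>1-\eta$ for small $\varepsilon.$ Thus $b_1,\ldots,b_N$ are confounded.

If $b_k\in\mathcal C^p,$ the equations $L\partial_t^iu=\partial_t^{i+1}u,$ $i\ge0,$ show that all the functions $\partial_t^iu(1,\cdot)$ are $\mathcal C^{p+2}.$ Then so is $b_k=(u_t(1,\cdot)-\frac12g'')/g'.$ Therefore $b_k\in\mathcal C^\infty.$ In case II, $b_k$ is bounded by (K4), and $b_k'$ is bounded by Lemma \ref{outerII}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Carry out case II of the preceding proof with $f(x)=x,$ and keep $\varepsilon$ fixed. Constants may now depend on $\varepsilon.$ We have $F'=\alpha,$ so by Lemma \ref{outerII} the functions $g',$ $1/g'$ and $g''$ are bounded, and each set $\mathcal K$ is bounded in the supremum norm. For bounded $b\in\mathcal E,$
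\begin{equation*}
P_1^bF=F+\alpha\int_0^1P_t^bb\,\dd t,\qquad\partial_tP_t^bF\big|_{t=1}=\alpha P_1^bb.
\end{equation*}
Girsanov's theorem and Pinsker's inequality give $\|P_t^b\phi-P_t^{\widetilde b}\phi\|_\infty\le\|b-\widetilde b\|_\infty\|\phi\|_\infty$ for $t\le1.$ So both displayed expressions are Lipschitz functions of $b$ in the supremum norm, on bounded sets.

Let $\widehat b$ be continuous with $\|\widehat b-b_1\|_\infty<\delta,$ where $\delta$ is small. Then $\widehat b\in\mathcal E.$ Put $\widehat g=P_1^{\widehat b}F$ and $h=\widehat g-g.$ Both $h$ and
\begin{equation*}
\tfrac12h''+\widehat bh'=\alpha\big(P_1^{\widehat b}\,\widehat b-P_1^{b_1}b_1\big)-(\widehat b-b_1)g'
\end{equation*}
are uniformly $O(\delta).$ Every unit interval contains a point where $h'=O(\delta),$ so Gronwall's inequality shows that $h'$ and $h''$ are uniformly $O(\delta).$

For $k\ge2,$ leave the set $\mathcal K$ unchanged, but use $\widehat g$ in place of $g$ in the definitions of $b_z,$ $\Phi$ and $\mathcal N.$ This changes $b_z$ and $\mathcal N(z)$ by $O(\delta)$ in the supremum norm, uniformly on $\mathcal K.$ In Step 3 each of (K1)--(K4) was verified with a positive margin, so the new map still sends $\mathcal K$ into itself. Lemma \ref{compact} and the first part of Step 4 apply as before, and give a bounded $\widehat b_k\in\mathcal E$ with $P_1^{\widehat b_k}F=\widehat g.$

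All these drifts are uniformly bounded, and outside $S$ they point inwards with modulus at least $r/4.$ A uniform change of order $\delta$ therefore changes their invariant distributions by $O(\delta)$ in total variation. Hence $\widehat b,\widehat b_2,\ldots,\widehat b_N$ are confounded for small $\delta,$ and we take for $\mathcal O$ the open ball of radius $\delta$ around $b_1.$
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Take the drifts $(b_k(x_1),-x_2,\ldots,-x_d),$ with $b_k$ from Theorem \ref{thm2} for $f(x)=x.$ They are smooth gradients with bounded derivatives. Their scalar product with $x$ is at most $C-c|x_1|-\sum_{i\ge2}x_i^2,$ so they belong to the class. The coordinates evolve independently, and hence the conditional means agree.
\end{proof}

\appendix

\section{}
\label{appA}

This appendix solves the discrete problem, in the notation \eqref{chainE}--\eqref{chainQ}. Topological arguments for birth-and-death chains with a prescribed law at a fixed time were used by \cite{ehjt} to prove existence. The passage from a function to its slopes below is a form of the duality of \cite{siegmund}.

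\begin{appxlem}
\label{chain}
Let $N\ge2$ and $\eta\in(0,1/2).$ There exist $J>N,$ $y,$ $M,$ a strictly increasing vector $\varphi$ and points $\zeta^1,\ldots,\zeta^N\in Z$ such that, for every $k,$ the map $\zeta\mapsto e^{Q(\zeta)}\varphi-y$ vanishes at $\zeta^k,$ its derivative there is invertible, and $m_k>(1-\eta)\sum_jm_j$ at $\zeta^k.$
\end{appxlem}

\begin{proof}
We work with a long time $T$ and rescale at the end. Let $n$ be a large integer, $J=N+3,$ $T=n^7,$ and
\begin{gather*}
y_j=j\quad(0\le j\le N),\qquad d_{N+1}=n^4,\qquad d_{N+2}=n^8,\qquad d_{N+3}=n^{-3},\\
M_j=n\quad(1\le j\le N),\qquad M_{N+1}=n^{-3},\qquad M_{N+2}=n^2.
\end{gather*}
Fix $k\in\{1,\ldots,N\}.$ We consider the vectors
\begin{equation*}
\zeta_j=-\lambda(y_j-\xi)+\sum_{i=1}^j\omega_id_i,\qquad\lambda=1+\theta n^{-8},\qquad\xi=k-p,
\end{equation*}
where $\omega_1=0$ and the remaining $J+1$ parameters range over the box
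\begin{equation}
\label{box}
-1\le\theta\le N+1,\qquad\eta/8\le p\le\eta/2,\qquad|\omega_i|\le n^{-9}\quad(2\le i\le J).
\end{equation}
Asymptotic statements in this proof refer to $n\to\infty$ and are uniform on the box. Constants depend only on $N$ and $\eta.$

\smallskip
\emph{Step 1: the weights.}
We have $\zeta_j=\xi-j+O(n^{-8})$ for $j\le N,$ and
\begin{equation*}
\zeta_{N+1}=-n^4+O(1),\qquad\zeta_{N+2}=-y_{N+2}+\xi-\theta+O(1/n),\qquad\zeta_J\sim-n^8.
\end{equation*}
In particular $\zeta\in Z.$ Multiplying all $E_j$ and $m_j$ by a constant does not change $Q,$ so we normalise by $E_k=1.$ For $1\le j\le N+1$ we have $cn\le|\zeta_jM_j|\le Cn,$ and $\zeta_j$ is positive for $j<k$ and negative for $j\ge k.$ Thus, on $\{1,\ldots,J-1\},$ each step away from $k$ multiplies $E_j$ by a factor between $e^{-Cn}$ and $e^{-cn}.$ The last step gives
\begin{equation}
\label{EJ}
\log E_J=-n^2y_{N+2}+n^2(\xi-\theta)+O(n).
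\end{equation}
It follows that $m_{k-1}\sim1/(1-p)$ and $m_k\sim1/p,$ and that all other $m_j$ tend to zero. Hence
\begin{equation}
\label{masses}
\frac{m_k}{\sum_jm_j}\sim1-p,\qquad\frac{m_J}{\sum_jm_j}\sim n^{-8}E_J\,p(1-p).
\end{equation}

\smallskip
\emph{Step 2: the evolution of slopes.}
Let $u(t)=e^{tQ}u(0),$ and put $v_j=D_ju$ for $1\le j\le J.$ By \eqref{chainQ}, $\dot v=Gv$ for a tridiagonal matrix $G$ with
\begin{equation*}
G_{j,j+1}=\frac{E_{j+1}}{d_jm_j},\qquad G_{j,j-1}=\frac{E_{j-1}}{d_jm_{j-1}}.
\end{equation*}
Since $Qy=\zeta,$ the row sums of $G$ are $D_j\zeta=\omega_j-\lambda.$ So $G=\widehat Q+\operatorname{diag}(\omega_j-\lambda),$ where $\widehat Q$ is an irreducible Markov generator. Both matrices are symmetric with respect to the weights $\kappa_j=E_jd_j.$ We have $\kappa_k=1,$ and each step away from $k$ multiplies $\kappa_j$ by a factor $o(1).$ The normalised weights $\bar\kappa_j=\kappa_j/\sum_i\kappa_i$ therefore satisfy $\bar\kappa_j\sim\kappa_j.$ Also $\bar\kappa_j\ge e^{-Cn}$ for $j<J,$ and $\bar\kappa_J\ge e^{-Cn^{10}}.$

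For $j\ne k$ let $j'$ be the neighbour of $j$ in the direction of $k.$ Then $G_{jj'}\sim\zeta_j/d_j$ for $j<k,$ and $G_{jj'}\sim|\zeta_{j-1}|/d_j$ for $j>k.$ All these rates are at least $cn^{-4},$ and $R:=G_{J,J-1}\sim n^{11}.$ By the Cauchy--Schwarz inequality and the decay of the weights,
\begin{equation*}
\sum_j\kappa_j(w_j-w_k)^2\le2J\sum_{j\ne k}\kappa_j(w_j-w_{j'})^2\le Cn^4\sum_{j\ne k}\kappa_jG_{jj'}(w_j-w_{j'})^2
\end{equation*}
for every vector $w.$ So the spectral gap of $\widehat Q$ is at least $cn^{-4}.$

Put $h_t(i,j)=(e^{t\widehat Q})_{ij}/\bar\kappa_j-1,$ which is symmetric in $i$ and $j.$ The gap gives $|h_t(i,j)|\le\exp(Cn-ctn^{-4})$ for $i,j<J.$ This is $o(1)$ for $t\ge n^6-2.$ At the last state, the backward equation reads $\partial_th_t(J,j)=R(h_t(J-1,j)-h_t(J,j)).$ Therefore
\begin{equation*}
|h_{t+1}(J,j)|\le e^{-R}/\bar\kappa_j+\sup_{t'\ge t}|h_{t'}(J-1,j)|,
\end{equation*}
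and the first term on the right is $o(1)$ for every $j.$ Apply this first with $j<J$ and then, using symmetry, with $j=J.$ We obtain $h_t(i,j)=o(1)$ for all $i,j,$ uniformly in $t\ge n^6.$ Since $T\max_j|\omega_j-\lambda+1|=O(1/n),$ the Feynman--Kac formula yields
\begin{equation}
\label{mixing}
(e^{tG})_{ij}=e^{-t}\kappa_j(1+o(1)),\qquad\text{uniformly for }n^6\le t\le T.
\end{equation}

\smallskip
\emph{Step 3: the solution at time $T.$}
Take $u(0)=(0,\ldots,0,1),$ so that $v(0)=(0,\ldots,0,1/d_J).$ By \eqref{mixing},
\begin{equation}
\label{slope}
v_i(t)\sim e^{-t}E_J,\qquad n^6\le t\le T.
\end{equation}
The oscillation of $u(T)$ is thus at most $Cn^8e^{-T}E_J.$ The sum $\sum_jm_ju_j(t)$ is constant in $t,$ so \eqref{masses} gives
\begin{equation}
\label{level}
u_0(T)\sim n^{-8}E_J\,p(1-p).
\end{equation}

We also need the ratios $q_i=\dot v_i/v_i.$ Put $t_0=n^6.$ From $\dot v(t_0)=e^{t_0G}Gv(0),$ \eqref{mixing} and symmetry,
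\begin{equation*}
|\dot v_i(t_0)|\le2e^{-t_0}\sum_j\frac{\kappa_j|G_{jJ}|}{d_J}=2e^{-t_0}E_J\sum_j|G_{Jj}|.
\end{equation*}
Hence $|q_i(t_0)|\le Cn^{11}.$ Furthermore,
\begin{equation*}
q_i(t+t_0)=\sum_j\frac{(e^{t_0G})_{ij}v_j(t)}{v_i(t+t_0)}\,q_j(t).
\end{equation*}
The coefficients form a stochastic matrix. By \eqref{mixing}, any two of its rows agree entrywise up to a factor $1+o(1).$ By Doeblin's argument it at least halves oscillations. After $n-1$ steps we get
\begin{equation}
\label{osc}
\max_i|q_i(T)-q_1(T)|\le Cn^{11}2^{-n}.
\end{equation}

\smallskip
\emph{Step 4: exact solutions.}
Let $p_*=\eta/4.$ On the box \eqref{box} consider the continuous functions
\begin{align*}
H_0&=\log v_1(T)+T+n^2y_{N+2},\\
H_1&=n^8e^{-T}u_0(T)/v_1(T)-p_*(1-p_*),\\
H_i&=\omega_i-q_i(T)+q_1(T),\qquad2\le i\le J.
\end{align*}
By \eqref{EJ} and \eqref{slope}--\eqref{osc},
\begin{gather*}
H_0=n^2(\xi-\theta)+O(n),\qquad H_1=p(1-p)-p_*(1-p_*)+o(1),\\
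H_i=\omega_i+o(n^{-9}).
\end{gather*}
Fix $n$ large. Then $H_0,$ $H_1$ and $H_i$ have strictly opposite signs on the two faces of the box that correspond to $\theta,$ $p$ and $\omega_i$ respectively. These inequalities, and the positivity of $v(T),$ persist for all $u(0)$ in an open neighbourhood $U$ of $(0,\ldots,0,1).$ We take the same $n$ and $U$ for all $k.$ By the Poincar\'e--Miranda theorem, for each $u(0)\in U$ and each $k$ the functions $H_0,\ldots,H_J$ have a common zero in the box.

At such a zero, $(\widehat Qv(T))_i/v_i(T)=q_i(T)-\omega_i+\lambda$ does not depend on $i.$ A positive eigenvector of an irreducible generator is constant, so $u(T)$ is an affine function of $y.$ The equations $H_0=H_1=0$ then give
\begin{equation*}
e^{TQ(\zeta)}u(0)=\alpha_0+\alpha_1y,
\end{equation*}
where $\alpha_1=\exp(-T-n^2y_{N+2})$ and $\alpha_0=n^{-8}e^T\alpha_1p_*(1-p_*).$ These two numbers depend neither on $k$ nor on $u(0).$

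The map $\Theta(\zeta)=e^{-TQ(\zeta)}(\alpha_0+\alpha_1y)$ is smooth on $Z.$ The strictly increasing vectors in $U$ form a non-empty open set. By Sard's theorem we may choose $u(0)$ in this set to be a regular value of $\Theta.$ Then the map
\begin{equation*}
\zeta\mapsto e^{TQ(\zeta)}u(0)-\alpha_0-\alpha_1y=e^{TQ(\zeta)}\big(u(0)-\Theta(\zeta)\big)
\end{equation*}
has an invertible derivative at each of its zeros. Put $\varphi=(u(0)-\alpha_0)/\alpha_1.$ Finally, replace $\zeta$ by $T\zeta$ and $M$ by $M/T.$ This leaves the $E_j$ unchanged and turns $Q$ into $TQ.$ The assertion about $m_k$ follows from \eqref{masses}, since $p\le\eta/2.$
\end{proof}

\section{}
\label{appB}

We keep the notation of the proof of Theorems \ref{thm1} and \ref{thm2}. Thus $z\in\mathcal K$ and $u(t,\cdot)=P_t^{b_z}F,$ and $\|\cdot\|$ denotes the norm of $L_2(m).$

We use some standard facts. Since the drift points inwards outside $S,$ a look at the last visit to $S$ gives
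\begin{equation}
\label{pathwise}
\dist(X_t,S)\le\dist(X_0,S)+2\sup_{t'\le t}|W_{t'}|.
\end{equation}
The operators $P_t^{b_z}$ form a self-adjoint contraction semigroup on $L_2(m),$ with generator $L=\frac{\dd}{\dd m}\frac{\dd}{\dd s};$ see Chapter 4 in \cite{ito}. Every $w$ in the domain of $L$ is $\mathcal C^1,$ and
\begin{equation}
\label{flux}
\frac{\dd w}{\dd s}(x)=\int_{-\infty}^xLw\,\dd m=-\int_x^\infty Lw\,\dd m.
\end{equation}
There are no boundary terms, because $\int(\dd w/\dd s)^2\dd s$ is finite and both half-lines have infinite $s$-measure. By the spectral theorem, $\|\partial_t^iu(t,\cdot)\|\le C_it^{-i}\|F\|.$ Together with \eqref{flux} this shows that all $\partial_t^iu$ are classical solutions of $w_t=Lw$ for $t>0.$ By \eqref{choice} and \eqref{limits}, $\|F\|\le C.$

The first lemma compares the diffusion on $S$ with the chain. Comparisons through scale and speed go back to \cite{stone}. We give a direct proof, since time derivatives are needed.

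\begin{appxlem}
\label{inner}
For $0<t\le2$ and $i\ge0$ we have $\sup_S|\partial_t^iu(t,\cdot)|\le C_it^{-i-1}.$ The function $\Phi(z)$ is bounded by $C$ on $S,$ its oscillation on each $I_j$ is at most $C\varepsilon^2,$ and
\begin{equation*}
[\Phi(z)-z]=\Psi([z])+o(1).
\end{equation*}
\end{appxlem}

\begin{proof}
By \eqref{choice} and \eqref{limits}, $c\le m(S)\le m(\R)\le C$ and $s(S)\le C.$ So \eqref{flux} gives $|\dd w/\dd s|\le C\|Lw\|,$ and hence
\begin{equation}
\label{sobolev}
\sup_S|w|\le C(\|w\|+\|Lw\|),\qquad\operatorname{osc}_{I_j}w\le C\varepsilon^2\|Lw\|.
\end{equation}
Taking $w=\partial_t^iu(t,\cdot)$ and using \eqref{choice} for $g,$ we obtain all assertions but the last.

Let $Q=Q([z]).$ For $w\in\R^{J+1}$ define
\begin{equation*}
\vartheta_w=\sum_j\frac{m_j(Qw)_j}{m(I_j)}1_{I_j},\qquad
\mathcal Jw(x)=w_0+\int_{-\infty}^x\Big(\int_{-\infty}^{x'}\vartheta_w\,\dd m\Big)\dd s(x').
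\end{equation*}
By \eqref{chainQ}, the inner integral equals $E_jD_jw$ on $B_j$ and vanishes outside $S.$ So $\mathcal Jw$ is constant on each side of $S,$ it lies in the domain of $L,$ and $L\mathcal Jw=\vartheta_w.$ By \eqref{choice} and \eqref{limits}, $|\mathcal Jw|\le C|w|$ everywhere, and $\mathcal Jw=w_j+o(1)|w|$ on $I_j.$ The complement of the wells has $m$-measure $o(1).$ Therefore
\begin{equation*}
\|L\mathcal Jw-\mathcal JQw\|=o(1)|w|,\qquad\|\mathcal J\varphi-F\|=o(1).
\end{equation*}
Duhamel's formula gives $\sup_{t\le2}\|u(t,\cdot)-\mathcal Je^{tQ}\varphi\|=o(1).$ Since $m(I_j)\ge c,$ it follows from \eqref{sobolev} that $u(t,a_j)-(e^{tQ}\varphi)_j=o(1)$ uniformly on $[1/2,2].$ The second time derivative of this difference is bounded, so its first derivative is $o(1)$ too. Hence
\begin{equation*}
[\Phi(z)]=Qe^Q\varphi-e^Q\varphi+y+o(1).
\end{equation*}
Subtracting $[z]=Qy$ completes the proof.
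\end{proof}

The lemmas on the two half-lines are stated for the right one. The left one reduces to it on replacing $F,$ $g$ and $z$ by $-F(-x),$ $-g(-x)$ and $-z(-x).$ We write $\tau$ for the hitting time of $a_J.$

\begin{appxlem}
\label{outerI}
In case I, the oscillation of $\Phi(z)$ on $[a_J,\infty)$ is at most $C\varepsilon.$
\end{appxlem}

\begin{proof}
For $x\ge a_J$ put $Y(x)=1/g'(x)=\Lambda e^{x-a_J}$ and $V=\exp(\frac32\sigma Y),$ where $\sigma=|\zeta_J^*|.$ On $I_J\cup[a_J,\infty)$ we have $-1.1\sigma\le z\le-0.9\sigma.$ Hence $\dd E=z\,\dd m$ gives $m([x,\infty))\le CE(x),$ and \eqref{scalespeed} gives $E^{-1/2}\le Ce^{1.1\sigma Y}=CV^{11/15}.$ By \eqref{flux},
\begin{equation}
\label{twobounds}
|w'(x)|\le Cg'(x)\min\Big\{V(x)^{11/15}\|Lw\|,\ \sup_{[a_J,\infty)}|Lw|\Big\}.
\end{equation}
The first bound and Lemma \ref{inner} show that $|\partial_t^iu(t,x)|\le CV(x)^{11/15}$ for $t\in[1/2,1]$ and $i=1,2.$

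Since $b_z=zY+\frac12$ and $Y\ge\Lambda$ is large,
\begin{equation*}
LV=\tfrac32\sigma V\big(Y+(z+\tfrac34\sigma)Y^2\big)\le-\tfrac1{15}V\log^2V.
\end{equation*}
So $V(X_{t\wedge\tau})$ is a supermartingale. Let $a(t)=\ex_x[V(X_t);\tau>t].$ The function $v\mapsto v\log_+^2v$ is convex and vanishes at zero. It\^o's formula, Fatou's lemma and Jensen's inequality thus give
\begin{equation*}
a(t_2)\le a(t_1)-\frac1{15}\int_{t_1}^{t_2}a\log_+^2a\,\dd t,\qquad t_1\le t_2.
\end{equation*}
As long as $a>1,$ the function $1/\log a$ increases at a rate of at least $1/15.$ Hence $a(1/2)\le e^{30},$ for every starting point $x.$

For $i=1,2,$ the local martingale $\partial_t^iu(1-t\wedge\tau,X_{t\wedge\tau}),$ $t\le1/2,$ is bounded in $L_{15/11}$ uniformly over stopping times. It is therefore a martingale, and
\begin{equation*}
|\partial_t^iu(1,x)|\le\sup_{1/2\le t\le1}|\partial_t^iu(t,a_J)|+Ca(1/2)\le C.
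\end{equation*}
The second bound in \eqref{twobounds} now gives $|\Phi(z)'|\le Cg'.$ Finally, $\int_{a_J}^\infty g'=1/\Lambda\le\varepsilon.$
\end{proof}

For case II we need a standard local estimate.

\begin{appxlem}
\label{local}
Let $b$ be continuous on $[0,\infty),$ with $|b|\le1.$ Suppose that $w$ and its time derivatives are classical solutions of $w_t=\frac12w_{xx}+bw_x$ on $[1/2,1]\times[0,\infty),$ and put $\gamma=w(\cdot,0).$ With $D_x=[1/2,1]\times[(x-1)_+,x+1]$ and an absolute constant $C,$
\begin{equation*}
|w_t(1,x)|+|w_{tx}(1,x)|\le C\Big(\sup_{D_x}|w|+1_{\{x\le1\}}\|\gamma\|_{\mathcal C^3[1/2,1]}\Big).
\end{equation*}
\end{appxlem}

\begin{proof}
Let $v=w$ if $x>1,$ and $v=w-\gamma$ if $x\le1.$ In the second case $v$ vanishes on the boundary and solves the equation with the source $-\gamma'.$ Multiplying the equation by $\chi^2v,$ where $\chi$ is a cut-off function, bounds $v_x$ in $L_2$ on a smaller rectangle. Treating $bv_x$ as a further source, the local $L_2$ estimate for the heat equation (Chapter IV in \citealp{lsu}) bounds $v_t$ and $v_{xx}$ in $L_2$ on a still smaller one. Repeat this for $v_t$ and $v_{tt}.$ We obtain $L_2$ bounds for $\partial_t^i\partial_x^jv,$ $i,j\le2,$ on a rectangle of fixed size whose closure contains $(1,x).$ The one-dimensional Sobolev inequality in each variable completes the proof.
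\end{proof}

\begin{appxlem}
\label{outerII}
There is an absolute constant $r\in(0,1/2]$ such that in case II, with $c_*=r/4$ and $\varepsilon$ small, the following holds on $[a_J,\infty).$
\begin{enumerate}[(a)]
\item The function $g$ from \eqref{gouter} extends smoothly across $a_J.$ It satisfies $\frac12F'\le g'\le2F'$ and $|g''|+|g'''|\le CF',$ where $F'(x)\ge c\varepsilon^{-1}e^{-(x-a_J)}.$ Also $|\frac12g''(a_J)-rg'(a_J)|\le C.$
\item Uniformly in $x$ and in $z\in\mathcal K,$ we have $|b_{\Phi(z)}+r|\le2r/5+o(1).$
\item If $\Phi(z)=z$ and $u(1,\cdot)=g,$ then $b_z'$ is bounded.
\end{enumerate}
\end{appxlem}

\begin{proof}
Shift the origin to $a_J,$ and put $\psi=F''/(2F'),$ so that $|\psi|\le r/8.$ The function $F$ increases by $\varphi_J-\varphi_0$ over $S,$ which has length at most $\varepsilon.$ Hence $F'(0)\ge c/\varepsilon,$ and $F'(x)\ge F'(0)e^{-x}$ for $x\ge0.$ In this proof the constants in $O(r)$ and $O(r^2)$ are absolute.

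For a continuous drift $b$ on $[0,\infty)$ with $|b|\le2r,$ define
\begin{equation*}
u^b(t,x)=\ex_x^b[F(X_{t\wedge\tau})],\qquad R_t^b\phi(x)=\frac{\ex_x^b[(F'\phi)(X_t);\tau>t]}{F'(x)}.
\end{equation*}
By It\^o's formula,
\begin{equation}
\label{ub}
u^b(t,\cdot)=F+F'\int_0^tR_{t'}^b(b+\psi)\,\dd t'.
\end{equation}

(a) Brownian motion with drift $-r,$ killed at zero, has the transition density
\begin{equation*}
k_t(x,x')=e^{-r(x'-x)-r^2t/2}\big(n_t(x-x')-n_t(x+x')\big),
\end{equation*}
where $n_t$ is the centred normal density with variance $t.$ So the function $u^{-r}(1,x)=F(0)+\int k_1(x,x')(F(x')-F(0))\dd x'$ extends smoothly to $\R.$ For $t\le1$ we have $\int|\partial_xk_t(x,x')|F'(x')\dd x'\le Ct^{-1/2}F'(x),$ with an absolute $C.$ Now \eqref{ub} and \eqref{gouter} give
\begin{equation}
\label{gprime}
g'=F'\,(1+O(r)+o(1)).
\end{equation}
Moreover, $\frac12g''-rg'$ is the sum of a fixed multiple of $e^{-x}$ and of
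\begin{equation*}
u_t^{-r}(1,x)=\int k_1(x,x')F'(x')(\psi(x')-r)\,\dd x'.
\end{equation*}
The latter function vanishes at zero, and both it and its derivative are bounded by $CF'.$ This proves (a) for small $r.$

(b) Let $R_t$ be the semigroup of driftless Brownian motion killed at zero. Operator norms below refer to the supremum norm. Let $\mathcal Z_t$ be the Girsanov density of the drift $b,$ stopped at $\tau.$ Under Wiener measure,
\begin{equation*}
\|R_t^b-R_t\|\le\sup_x\ex_x\big|\mathcal Z_tF'(X_t)/F'(x)-1\big|=O(r),\qquad t\le1.
\end{equation*}
By odd reflection, $\|\partial_tR_t\|\le\int|\partial_tn_t|=\ex|W_1^2-1|/(2t)\le1/(\sqrt2\,t).$ Put
\begin{equation*}
A^b=\int_0^1(R_1^b-R_t^b)\,\dd t,\qquad A=\int_0^1(R_1-R_t)\,\dd t.
\end{equation*}
Then $\|A^b-A\|=O(r)$ and $\|A\|\le2^{-1/2}\int_0^1\log(1/t)\dd t=2^{-1/2}.$ By \eqref{ub},
\begin{equation}
\label{Aidentity}
u_t^b(1,\cdot)-u^b(1,\cdot)=F'A^b(b+\psi)-F.
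\end{equation}

Now take $b=b_z$ and $w=u-u^b.$ By the strong Markov property,
\begin{equation*}
w(t,x)=\ex_x[\gamma(t-\tau);\tau\le t],\qquad\gamma(t)=u(t,0)-F(0).
\end{equation*}
Lemma \ref{inner} gives $|\gamma(t)|\le C/t\le C\varepsilon F'(0)/t,$ and \eqref{pathwise} gives $|\gamma(t)|\le CF'(0)(\varepsilon+\sqrt t).$ Use the first bound for $t\ge\sqrt\varepsilon$ and the second for smaller $t.$ This yields $\sup_{[0,1]}|\gamma|=o(1)F'(0).$ The probability of $\{\tau\le1\}$ is at most $Ce^{-x},$ so $|w(t,x)|\le o(1)F'(x)$ for $t\le1.$

The killed semigroup is self-adjoint too, so $u^b,$ and hence $w,$ has the regularity required in Lemma \ref{local}. By Lemma \ref{inner}, $\|\gamma\|_{\mathcal C^3[1/2,1]}\le C=o(1)F'(0).$ Lemma \ref{local} thus gives $|w_t(1,\cdot)|\le o(1)F'.$ The exponential term in \eqref{gouter} and its first two derivatives are $o(1)F'$ as well. Using \eqref{Aidentity} for the drifts $b$ and $-r,$ we find
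\begin{align*}
g'\,(b_{\Phi(z)}+r)&=\Phi(z)-(\tfrac12g''-rg')\\
&=\big(u_t^b-u^b\big)(1,\cdot)-\big(u_t^{-r}-u^{-r}\big)(1,\cdot)+o(1)F'\\
&=F'\big(A^b(b+\psi)-A^{-r}(\psi-r)+o(1)\big)\\
&=F'\big(A(b+r)+O(r^2)+o(1)\big).
\end{align*}
Since $|b+r|\le r/2,$ this and \eqref{gprime} give $|b_{\Phi(z)}+r|\le r/(2\sqrt2)+O(r^2)+o(1).$ As $1/(2\sqrt2)<2/5,$ a small absolute $r$ yields (b).

(c) By \eqref{ub} and the bound on $w,$ the solution $u-F(x)$ is bounded by $CF'(x)$ on $D_x.$ Lemma \ref{local} gives $|u_t(1,x)|+|u_{tx}(1,x)|\le CF'(x).$ Differentiate $b_z=(u_t(1,\cdot)-\frac12g'')/g'$ and use (a).
\end{proof}

\begin{appxlem}
\label{compact}
For fixed $\varepsilon,$ the maps $\Phi$ and $\mathcal N$ are continuous on $\mathcal K$ and have relatively compact range, in the topology of locally uniform convergence.
\end{appxlem}

\begin{proof}
The drifts $b_z,$ $z\in\mathcal K,$ are locally uniformly bounded, and outside $S$ they point inwards with a common lower bound on the modulus. By \eqref{flux} and the spectral bounds, the functions $\partial_t^iu$ and $\partial_x\partial_t^iu$ are bounded on compact subsets of $(0,\infty)\times\R,$ uniformly in $z.$ So the range of $\Phi$ is relatively compact, by the Arzel\`a--Ascoli theorem.

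If $z_l\to z$ locally uniformly, then $b_{z_l}\to b_z$ locally uniformly. Apply Girsanov's theorem up to the exit time from a large interval, and control the remainder by \eqref{pathwise}. This gives $P_t^{b_{z_l}}F(x)\to P_t^{b_z}F(x)$ for all $t$ and $x.$ By the derivative bounds, these functions and their time derivatives at $t=1$ converge locally uniformly. So $\Phi$ is continuous. Finally, $\mathcal N-\Phi$ is a continuous map with bounded range in a finite-dimensional space.
\end{proof}

\end{document}
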